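\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of the scaling law of weighted $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof, with explicit constants, of the scaling law of Zhang, Mitra, Huang and Michelusi for support recovery by weighted $\ell_1$ minimization. Leaving out one column at a time turns the conditions on the zero and the nonzero entries into the same scalar Gaussian test, so no norm of a random matrix has to be estimated. The original sample condition omits a normalizing factor. We prove the corrected law, which implies the printed one in a certain range of parameters, and we show that the printed one is false outside that range.
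\end{abstract}

\section{Introduction}
Suppose that a sparse vector $\bm x^*\in\mathbb{R}^n$ is observed through
\begin{equation}
\bm y=\A\bm x^*+\bm Z
\end{equation}
where $\A=[\bm A_1,\dots,\bm A_n]\in\mathbb{R}^{m\times n}$ has i.i.d.\ $\mathcal N(0,\sigma_A^2)$ entries and $\bm Z\sim\mathcal N(0,\sigma_Z^2\I)$ is independent of $\A$. Weighted $\ell_1$ minimization estimates $\bm x^*$ by a minimizer $\hat{\bm x}$ of
\begin{equation}\label{model}
F(\bm x)=\frac1{2m}\|\A\bm x-\bm y\|_2^2+h\|\W\bm x\|_1
\end{equation}
where $h>0$ and $\W$ is diagonal with entries $w_i>0$. The signal, the weights and $h$ are deterministic. We say that the \emph{support is recovered} if $\hat{\bm x}$ is unique and $\sign(\hat{\bm x})=\sign(\bm x^*)$, with $\sign(0)=0$. The probability that this fails is denoted by $P_e$.

Zhang, Mitra, Huang and Michelusi \cite[Theorem 1]{zhang} bounded $P_e$ by extending Wainwright's analysis of the unweighted problem \cite{wainwright}. Our goal is to obtain their bound from the tails of scalar Gaussian and $\chi^2$ variables alone. Their statement needs a correction, which is described in Remark \ref{rem:printed}.

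\section{Main Results}
We begin with notation. Let $S$ be the support of $\bm x^*$, let $k=|S|\ge1$ and let $\bm u=\sign(\bm x^*)$. A subscript $S$ denotes restriction to the indices in $S$. As in \cite{zhang}, put
\begin{equation}
\xi=\frac1k\sum_{i\in S}w_i^2,\qquad
\eta=\max_{i\in S^c}\frac{\xi}{w_i^2}.
\end{equation}
In the two lemmas $m\ge k$, so that the columns of $\A_S$ are linearly independent almost surely. We work on this event. Let $\Pj$ be the orthogonal projection onto their span, and let
\begin{equation}
\bm v=mh\,\A_S(\A_S^T\A_S)^{-1}\W_S\bm u_S .
\end{equation}
This is the only vector in the span with $\bm A_j^T\bm v=mhw_ju_j$ for all $j\in S$. The usual candidate $\bm x^\dag$ for the minimizer \cite{fuchs,wainwright} vanishes on $S^c$ and is given on $S$ by
\begin{equation}\label{candidate}
\bm x^\dag_S=\bm x^*_S+\bm\Delta,\qquad \A_S\bm\Delta=\Pj\bm Z-\bm v .
\end{equation}

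Now leave out one column. For \emph{every} $i\in\{1,\dots,n\}$, let $\Pj_i$ be the orthogonal projection onto the span of the columns $\bm A_j$ with $j\in S\setminus\{i\}$. Thus $\Pj_i=\Pj$ for $i\in S^c$. Define
\begin{equation}\label{loo}
\begin{gathered}
\bm r_i=(\I-\Pj_i)\bm Z+\Pj_i\bm v,\\
\Gamma_i=\frac{\bm A_i^T\bm r_i}{m},\qquad
d_i=\frac{\|(\I-\Pj_i)\bm A_i\|_2^2}{m}.
\end{gathered}
\end{equation}
The numbers $\Gamma_i$ control the zero and the nonzero entries alike.

\begin{lemma}\label{lem:det}
(a) For each $i\in S$,
\begin{equation}\label{identity}
d_i\Delta_i=\Gamma_i-hw_iu_i .
\end{equation}
(b) The support is recovered if
\begin{equation}\label{tests}
\begin{aligned}
&1)\ \ |\Gamma_i|<hw_i &&\text{for all } i\in S^c,\\
&2)\ \ |\Gamma_i|<d_i|x_i^*|-hw_i &&\text{for all } i\in S.
\end{aligned}
\end{equation}
\end{lemma}
Appendix A contains the proof.

\begin{remark}
Condition 1) is the standard dual certificate condition \cite{fuchs,wainwright,zhang}. Identity (\ref{identity}) is a case of the Frisch--Waugh formula for one regression coefficient \cite{frisch}. A noiseless form of it determines the signs of $(\A_S^T\A_S)^{-1}\bm u_S$ and has been used for support vector machines by Hsu, Muthukumar and Xu \cite[Lemma 1]{hsu} and by Ardeshir, Sanford and Hsu \cite{ardeshir}. Javanmard and Montanari \cite{javanmard} leave out a column to study the debiased Lasso, and then bound the resulting perturbation. Here the device is applied to the linear problem (\ref{candidate}), where it is exact.
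\end{remark}

The vector $\bm r_i$ turns out to be independent of $\bm A_i$ even when $i\in S$, and its squared length is at most $\|\bm Z\|_2^2+\|\bm v\|_2^2$ for every $i$. One Gaussian tail bound therefore covers all $n$ conditions in (\ref{tests}).

\begin{lemma}\label{lem:prob}
Let $\rho,\delta>0$ satisfy $\rho+\delta+k/m\le1$. Put $\tau^2=\sigma_Z^2\sigma_A^2+h^2k\xi$, and define the margins
\begin{equation}
\mu_i=\begin{cases}
hw_i, & i\in S^c,\\
\rho\sigma_A^2|x_i^*|-hw_i, & i\in S.
\end{cases}
\end{equation}
If all margins are positive, then
\begin{equation}\label{master}
P_e\le\sum_{i=1}^n\exp\Big(-\frac{\rho m\mu_i^2}{2\tau^2}\Big)+(k+2)e^{-\delta^2m/4}.
\end{equation}
\end{lemma}
This lemma is also proved in Appendix A.

\begin{remark}
The length of $\bm v$ is found from the classical $\chi^2$ law for an inverse Wishart form, as in Dossal, Chabanol, Peyr\'e and Fadili \cite{dossal} and Cand\`es and Recht \cite{candes}. We include its short derivation. The main saving over earlier proofs concerns the nonzero entries. In \cite{zhang,wainwright,dossal}, the vector $\bm\Delta$ is split into a bias term and a noise term, and each needs its own argument. For these, \cite{zhang} imports an $\ell_\infty$ estimate and a spectral estimate for $(\A_S^T\A_S)^{-1}$ \cite[Lemmas 5 and 9]{wainwright}. The unweighted analysis in \cite{dossal} uses a separate lemma for the bias, a singular value bound and concentration on the sphere. Identity (\ref{identity}) replaces all of these steps.
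\end{remark}

The scaling law now follows by substitution in (\ref{master}). The assumption $k\ll n$ of \cite{zhang} is needed only in the form $k\le n/2$.

\begin{theorem}\label{thm}
Let $1\le k\le n/2$ and $0<\epsilon\le1$. Suppose that $|x_i^*|>g(h)$ for all $i\in S$, where
\begin{equation}\label{gap}
g(h)=c_3h\|\W_S\bm u_S\|_\infty+6\sqrt{\frac{\sigma_Z^2\log k}{m\sigma_A^2}},
\end{equation}
and that
\begin{equation}\label{threshold}
m>2\eta k\log(n-k)(1+\epsilon)\Big(1+\frac{\sigma_Z^2\sigma_A^2}{h^2k\xi}\Big).
\end{equation}
(a) If $c_3=2(1+\eta^{-1/2})/\sigma_A^2$, then
\begin{equation}\label{rate}
P_e<c_1\exp\big(-c_2\min\{k,\log(n-k)\}\big)
\end{equation}
with $c_1=28/\epsilon+e^{1/(16\eta)}$ and $c_2=\epsilon/64$.

\noindent(b) If instead $c_3=8/\sigma_A^2$ and $m\ge k\max\{8/\epsilon,\log k\}$, then, with the same $c_2$ and for every value of $\eta$,
\begin{equation}\label{rateb}
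P_e<k^{-6}+\frac{28}{\epsilon}\exp\big(-c_2\min\{k,\log(n-k)\}\big).
\end{equation}
\end{theorem}
Appendix B carries out the substitution. The restriction $\epsilon\le1$ loses nothing, because (\ref{threshold}) with a larger $\epsilon$ implies (\ref{threshold}) with $\epsilon=1$.

\begin{remark}\label{rem:printed}
Part (a) is Theorem 1 of \cite{zhang}, except that the sample condition is printed there as
\begin{equation}\label{printed}
m>2\eta k\log(n-k)(1+\epsilon')\Big(1+\frac{\sigma_Z^2\sigma_A^2}{h^2k}\Big)
\end{equation}
with $\epsilon'>0$ fixed. The factor $\xi$ is lost in a rearrangement: equations (28) and (29) of \cite{zhang} lead to our condition (\ref{threshold}). The two conditions coincide when $\xi=1$, which can always be arranged without changing $F$ by passing to $\W/\sqrt\xi$ and $h\sqrt\xi$. Without this normalization, (\ref{printed}) implies (\ref{threshold}) with
\[
\epsilon=\min\{1,\ \epsilon',\ (1+\epsilon')\xi-1\}.
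\]
Hence the printed statement holds whenever $(1+\epsilon')\xi>1$. Section III shows that it is false whenever $(1+\epsilon')\xi\le1$.
\end{remark}

\begin{remark}
The constants are left unspecified in \cite{zhang}. Those in part (a) do not increase with $\eta$, so one choice serves all weights with $\eta\ge\eta_0>0$. Section III shows that no choice serves all $\eta>0$. Part (b) is the substitute when $\eta$ tends to zero.
\end{remark}

\begin{remark}
The correction leaves the leading term of the law intact. For $\sigma_Z>0$ and $\phi>1+\epsilon$, take
\[
h^2=\frac{2\phi\eta\sigma_Z^2\sigma_A^2\log(n-k)}{\xi m}.
\]
Then (\ref{threshold}) reads $m\big((1+\epsilon)^{-1}-\phi^{-1}\big)>2\eta k\log(n-k)$, so about $2\eta k\log(n-k)$ samples suffice for large $\phi$ and small $\epsilon$. Equal weights give the threshold $2k\log(n-k)$ of \cite{wainwright}.
\end{remark}

\section{Sharpness Results}
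Two examples show that the factor $\xi$ in (\ref{threshold}) and the dependence of the constants on $\eta$ are both necessary. They play no part in the proof of Theorem \ref{thm}. In both, $\sigma_A=\sigma_Z=1$, $m=n-k\to\infty$ and $L=\log m$. If the support is recovered, the first order conditions for $F$ force $\hat{\bm x}=\bm x^\dag$ and $|\Gamma_i|\le hw_i$ on $S^c$. We use the $\chi^2$ bounds (\ref{tails}) below and the standard bound $\Prob[G>t]\ge e^{-t^2/2}/(6t)$ for $G\sim\mathcal N(0,1)$ and $t\ge1$.

First, fix $\epsilon',\xi,\eta>0$ with $\beta=(1+\epsilon')\xi\le1$. Let the weights be $\sqrt\xi$ on $S$ and $w=\sqrt{\xi/\eta}$ on $S^c$. Take $k=\lceil\sqrt m\rceil$ and $h^2w^2=(2\beta L+1)/m$. The right side of (\ref{printed}) equals
\[
m-\frac{m}{2\beta L+1}+O(L\sqrt m),
\]
so (\ref{printed}) holds for large $m$. Given $\A_S$ and $\bm Z$, the $m$ variables $\Gamma_i$, $i\in S^c$, are i.i.d.\ centered Gaussians with variance at least $\|(\I-\Pj)\bm Z\|_2^2/m^2$. The numerator is $\chi^2_{m-k}$, so it exceeds $m/(1+1/L)$ with probability tending to one. On that event, each $|\Gamma_i|$ exceeds $hw$ with conditional probability at least
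\[
\Prob\big[G>\sqrt{2\beta L+4}\,\big]\ge c\,m^{-\beta}/\sqrt L
\]
for a constant $c>0$. However large the entries of $\bm x_S^*$ are,
\begin{equation}
P_e\ge(1-o(1))\big(1-\exp(-c\,m^{1-\beta}/\sqrt L)\big).
\end{equation}
The right side tends to one if $\beta<1$ and has order $L^{-1/2}$ if $\beta=1$. Both cases violate (\ref{rate}), which here reads $P_e<c_1m^{-c_2}$.

Second, fix any $c_1,c_2,c_3>0$. Take $k=\lfloor L\rfloor$ and $h=1/(c_3\sqrt m)$. For $i\in S$, let $w_i=1$ and
\[
x_i^*=\frac{2+6\sqrt{\log k}}{\sqrt m}>g(h).
\]
Make the weights on $S^c$ so large that (\ref{threshold}) and (\ref{printed}) hold. Given $\A$, the vector $\bm\Delta$ is Gaussian with mean $-mh(\A_S^T\A_S)^{-1}\bm 1$. The entries of this mean have a negative sum, so some $\Delta_i$ has a negative mean. By (\ref{identity}), its variance is $1/(md_i)$. Since $d_i\le\|\bm A_i\|_2^2/m$, we have $\max_{i\in S}d_i\le4$ with probability tending to one. Recovery fails if $\Delta_i\le-x_i^*$, and therefore
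\begin{equation}
P_e\ge(1-o(1))\,\Prob\big[G>4+12\sqrt{\log k}\,\big]\ge k^{-72-o(1)}.
\end{equation}
This eventually exceeds $c_1e^{-c_2k}$. Thus the constants in part (a) cannot all be independent of $\eta$, and a term polynomial in $1/k$ is unavoidable in part (b).

\section*{APPENDIX A}
\subsection{Proof of Lemma \ref{lem:det}}
\emph{Proof:} (a) The vector $\bm q_i=(\I-\Pj_i)\bm A_i$ lies in the range of $\A_S$. It is orthogonal to $\bm A_j$ for $j\in S\setminus\{i\}$, and $\bm q_i^T\bm A_i=md_i>0$. Multiplying $\A_S\bm\Delta=\Pj\bm Z-\bm v$ by $\bm q_i^T$ gives
\[
md_i\Delta_i=\bm q_i^T(\bm Z-\bm v)=\bm A_i^T(\bm r_i-\bm v)=m(\Gamma_i-hw_iu_i).
\]

(b) By (a) and condition 2), $|\Delta_i|<|x_i^*|$ on $S$, so $\sign(\bm x^\dag)=\bm u$. By (\ref{candidate}), $\bm y-\A\bm x^\dag=(\I-\Pj)\bm Z+\bm v$. Hence $b_i=\bm A_i^T(\bm y-\A\bm x^\dag)/m$ equals $hw_iu_i$ on $S$ and $\Gamma_i$ on $S^c$. In particular $b_ix_i^\dag=hw_i|x_i^\dag|$ for all $i$. Expanding the square in (\ref{model}), we obtain for every $\bm x$
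\begin{equation}
\begin{split}
F(\bm x)-F(\bm x^\dag)={}&\frac1{2m}\|\A(\bm x-\bm x^\dag)\|_2^2\\
&+\sum_{i=1}^n\big(hw_i|x_i|-b_ix_i\big).
\end{split}
\end{equation}
Every term on the right is nonnegative. If all of them vanish, then $\bm x_{S^c}=\bm 0$ by condition 1), and then $\bm x_S=\bm x_S^\dag$ because $\A_S$ is injective. So $\bm x^\dag$ is the unique minimizer. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:prob}}
We use three scalar tail bounds. For $G\sim\mathcal N(0,1)$, $V\sim\chi^2_\nu$ and $t>0$,
\begin{equation}\label{tails}
\begin{aligned}
\Prob[\,|G|\ge t\,]&\le e^{-t^2/2},\\
\Prob[\,V\le\nu-2\sqrt{\nu t}\,]&\le e^{-t},\\
\Prob[\,V\ge\nu+2\sqrt{\nu t}+2t\,]&\le e^{-t}.
\end{aligned}
\end{equation}
The first is elementary, and the others are from \cite[Lemma 1]{laurent}.

\emph{Proof:} Fix any $i$. The vector $\Pj_i\bm v$ lies in the span of the columns $\bm A_j$, $j\in S\setminus\{i\}$, and has inner product $mhw_ju_j$ with each of them. It is therefore determined by those columns, and so $\bm r_i$ is independent of $\bm A_i$. Consequently $m\Gamma_i=\sigma_A\|\bm r_i\|_2\,G_i$, where $G_i\sim\mathcal N(0,1)$ is the component of $\bm A_i/\sigma_A$ along $\bm r_i$ (along a fixed direction if $\bm r_i=\bm 0$). The two summands of $\bm r_i$ in (\ref{loo}) are orthogonal, so
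\begin{equation}\label{gamma}
m^2\Gamma_i^2\le\sigma_A^2\big(\|\bm Z\|_2^2+\|\bm v\|_2^2\big)G_i^2 .
\end{equation}

For $i\in S$, the projection $\I-\Pj_i$ has rank $\nu=m-k+1$ and is independent of $\bm A_i$. Hence $md_i/\sigma_A^2\sim\chi^2_\nu$.

The same law gives the length of $\bm v$. Fix an orthogonal matrix $\mathbf O$ with first column $\W_S\bm u_S/\sqrt{k\xi}$. Then $\mathbf B=\A_S\mathbf O$ has the same law and the same range as $\A_S$, and $\mathbf B^T\bm v=mh\sqrt{k\xi}\,(1,0,\dots,0)^T$. It follows that $\bm v=mh\sqrt{k\xi}\,\bm q/\|\bm q\|_2^2$, where $\bm q$ is the part of the first column of $\mathbf B$ orthogonal to its other columns. Thus
\begin{equation}
\frac{m^2h^2k\xi}{\sigma_A^2\|\bm v\|_2^2}=\frac{\|\bm q\|_2^2}{\sigma_A^2}\sim\chi^2_\nu .
\end{equation}

Apply (\ref{tails}) with $t=\delta^2m/4$ to these $k+1$ variables and to $\|\bm Z\|_2^2\sim\sigma_Z^2\chi^2_m$. Since
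\[
\begin{gathered}
\nu-2\sqrt{\nu t}\ge m-k-\delta m\ge\rho m,\\
m+2\sqrt{mt}+2t\le m/(1-\delta)\le m/\rho,
\end{gathered}
\]
the inequalities
\[
\min_{i\in S}d_i\ge\rho\sigma_A^2,\quad
\|\bm v\|_2^2\le\frac{mh^2k\xi}{\rho\sigma_A^2},\quad
\|\bm Z\|_2^2\le\frac{m\sigma_Z^2}{\rho}
\]
all hold outside an event of probability at most $(k+2)e^{-t}$. When they hold, the $i$-th right side in (\ref{tests}) is at least $\mu_i$, and (\ref{gamma}) gives $|\Gamma_i|\le\tau|G_i|/\sqrt{\rho m}$. By Lemma \ref{lem:det}, recovery can then fail only if $|G_i|\ge\mu_i\sqrt{\rho m}/\tau$ for some $i$. A union bound, which needs no independence among these events, yields (\ref{master}). \hfill$\blacksquare$

\section*{APPENDIX B}
\emph{Proof of Theorem \ref{thm}:} Write $L=\log(n-k)$. If $m<8k/\epsilon$, which is possible only in part (a), then (\ref{threshold}) gives $L<4/(\eta\epsilon)$. In that case $c_2L<1/(16\eta)$, the right side of (\ref{rate}) exceeds one, and there is nothing to prove.

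Assume $m\ge8k/\epsilon$, and take $\rho=1-\epsilon/4\ge3/4$ and $\delta=\epsilon/8$ in Lemma \ref{lem:prob}. Since $ke^{-c_2k}\le1/(ec_2)<24/\epsilon$, the last term of (\ref{master}) is at most
\begin{equation}\label{last}
(k+2)e^{-2c_2k}<(26/\epsilon)\,e^{-c_2k}.
\end{equation}
Let $w=\min_{i\in S^c}w_i=\sqrt{\xi/\eta}$ and $M=\|\W_S\bm u_S\|_\infty\ge\sqrt\xi$. Condition (\ref{threshold}) says exactly that
\[
mh^2w^2>2(1+\epsilon)L\tau^2 .
\]
As $\rho(1+\epsilon)\ge1+\epsilon/2$, the indices with $\mu_i\ge hw$ contribute in total at most
\begin{equation}\label{first}
ne^{-(1+\epsilon/2)L}\le2e^{-\epsilon L/2}
\end{equation}
to the sum in (\ref{master}). These indices include all of $S^c$.

In part (a) they also include every $i\in S$, because
\[
\mu_i>\big(\tfrac34\sigma_A^2c_3-1\big)hM\ge hM/\sqrt\eta\ge hw .
\]
Adding (\ref{last}) and (\ref{first}) proves (\ref{rate}).

In part (b), $\tau\le\sigma_A\sigma_Z+hM\sqrt k$ and $m\ge k\log k$. So for $i\in S$,
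\[
\mu_i>5hM+\frac92\sigma_A\sigma_Z\sqrt{\frac{\log k}{m}}\ge\frac92\,\tau\sqrt{\frac{\log k}{m}} .
\]
Each of these $k$ indices contributes at most $k^{-7}$ to (\ref{master}). Together with (\ref{last}) and (\ref{first}), this proves (\ref{rateb}). \hfill$\blacksquare$

\end{document}
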